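\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cD}{\overline{\mathcal{D}}}

\title{Confining an Evader to Its Initial Dominance Region:\\
a Short Proof for Convex Planar Regions and\\ for a Corner That the Pursuer Reaches First}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two theorems of Huang, Liang, Xu and Deng state that a faster pursuer has a non-anticipative strategy that keeps an evader in its initial dominance region until capture. One concerns the plane without obstacles. The other concerns zero capture radius and a single corner obstacle whose vertex the pursuer can reach first. We give one short proof of both. The shadow of the obstacle is folded onto its bounding ray, and this fold is shown not to increase Euclidean distances within the dominance region. A single application of the law of cosines then gives both the confinement of the evader and the bound on the capture time. No perturbed strategy or limiting argument is used. We also observe that the original pursuit rule can steer the pursuer into the obstacle, and we make it admissible by clipping its heading. The proof covers closed convex planar regions as well.
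\end{abstract}

\section{Introduction}

In a pursuit-evasion game with simple motion, the evader's dominance region consists of the points that the evader can reach before the pursuer can come within capture range of them. The notion goes back to Isaacs \cite{Isaacs}. It decides target defense games whenever the pursuer, without knowing the future, can hold the evader inside the region determined by the initial positions.

Without obstacles and with zero capture radius, the region is an Apollonius disk. Petrosyan's parallel pursuit makes these disks decrease by inclusion; see \cite{AS} for an account of this strategy. Dutkevich and Petrosyan \cite{DP} studied a positive capture radius. Dorothy et al.\ \cite{Dorothy} obtained capture in any neighborhood of the initial disk by state feedback.

Dominance regions among obstacles were constructed by Oyler, Kabamba and Girard \cite{Oyler}, and Yan et al.\ \cite{Yan} gave sufficient conditions for pursuers to win among polygonal obstacles. Huang, Liang, Xu and Deng \cite{HLXD} asked when a non-anticipative strategy can prevent the evader from leaving its initial dominance region, and named such strategies PELIDR. They showed that none need exist near a corner \cite[Example 13]{HLXD}. They gave two existence theorems: one for the whole plane \cite[Theorem 7]{HLXD}, and one for zero capture radius and a corner whose vertex lies outside the closure of the initial region \cite[Theorem 15]{HLXD}.

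Their proofs start from an angle inequality on the boundary of the region, found by differentiating along a Cartesian oval. In the plane, they then follow supporting lines by means of the KKT conditions. For the corner, they glue two kinds of ovals, introduce a family of faster auxiliary pursuers, and pass to a limit. This takes two compactness arguments and two analyses with four cases each. The closest later work that we know is by Zhao and Ji \cite[Lemma 2]{ZJ}. Without obstacles, they obtain the boundary inequality from the law of cosines, and deduce that the regions decrease by a local gradient flow and Gronwall's inequality. That lemma does not cover obstacles.

We reprove the two theorems of \cite{HLXD} together. Our contributions are the following.

\noindent(a) If the vertex is outside the closed dominance region, a folding map is non-expansive on that region (Lemma \ref{lem:fold}). The corner can then be treated by the same computation as the plane.

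\noindent(b) We prove an inequality on the whole region, not only on its boundary (Lemma \ref{lem:key}). Confinement follows from the sign of one derivative, and the capture time follows by evaluating the same inequality at one point (Theorem \ref{thm:play}).

\noindent(c) The pursuit rule of \cite{HLXD} can point into the obstacle (Example \ref{ex:wall}), a possibility not treated there. We correct the rule and obtain an admissible strategy under the original hypotheses (Theorem \ref{thm:main}).

The pursuit rule and the set $\F$ below come from \cite{HLXD}. The use of the law of cosines in Lemma \ref{lem:key} and the concavity argument in Lemma \ref{lem:fold} have obstacle-free counterparts in \cite[Lemmas 1 and 2]{ZJ}. Up to translation, the fold is the logarithm map at the pursuer's position. Its non-expansiveness with respect to the shortest path distance is standard in CAT(0) geometry \cite{BH}. We need, and prove, the stronger bound by the Euclidean distance.

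Section 2 describes the game. Section 3 contains the short proof. Section 4 settles admissibility. Section 5 gives the consequence for target defense, and Section 6 concludes.

\section{Preliminaries}

\subsection{Pursuit-evasion games with or without a corner obstacle}

We write $|\cdot|$ for the Euclidean norm. The playing region $X$ is either a closed convex subset of $\R^2$ (the \emph{convex case}) or
\[
X=\{(\rho\cos\theta,\rho\sin\theta):\rho\ge0,\ \theta_0\le\theta\le2\pi-\theta_0\},\qquad 0<\theta_0<\pi/2
\]
(the \emph{corner case}). In the corner case, $\theta_x\in[\theta_0,2\pi-\theta_0]$ is the polar angle of $x\in X\setminus\{0\}$. The pursuer $p$ and the evader $e$ move by
\begin{equation}\label{eq:dyn}
\dot p=\alpha v,\qquad \dot e=u,\qquad |u|=|v|=1,\qquad p(t_0)=p_0,\quad e(t_0)=e_0,
\end{equation}
where $\alpha>1$. A control is \emph{admissible} if its trajectory stays in $X$ and it is piecewise continuous, by which we mean that it has finitely many discontinuities in each bounded interval.

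Let $d$ be the shortest path distance in $X$ and let $l\ge0$ be the capture radius. The capture time $t_f$ is the first time at which $d(p,e)\le l$. The two games of \cite{HLXD} are $X=\R^2$ with $l\ge 0$, and the corner case with $l=0$.

\subsection{Information pattern}

\begin{defn}
A \emph{non-anticipative strategy} is a map $\delta$ from admissible controls of the evader to admissible controls of the pursuer such that, for every $t$, $u=u'$ a.e.\ on $[t_0,t]$ implies $\delta[u]=\delta[u']$ a.e.\ on $[t_0,t]$.
\end{defn}

In particular, as in \cite{HLXD}, the pursuer may use the current value of $u$.

\subsection{Shortest path distance and dominance region}

In the convex case $d$ is the Euclidean distance. In the corner case, the shortest path between nonzero points $x,y$ is the segment $[x,y]$ if $|\theta_x-\theta_y|<\pi$, and is $[x,0]\cup[0,y]$ otherwise. Thus
\[
d(x,y)^2=|x|^2+|y|^2-2|x||y|\cos\min\{|\theta_x-\theta_y|,\pi\}.
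\]
In both cases $d$ is $C^1$ at pairs of distinct points, provided in the corner case that neither is the vertex. Its gradient in either point is minus the unit direction in which the shortest path leaves that point.

For a state $(p,e)$ with $d(p,e)>l$, the evader's \emph{dominance region} is
\[
\D=\D(p,e)=\{x\in X:\phi(x)>0\},\qquad \phi(x)=d(x,p)-\alpha d(x,e)-l.
\]
It contains $e$. If $y$ lies on the shortest path from $x$ to $e$, the triangle inequality gives
\begin{equation}\label{eq:star}
\phi(y)\ge\phi(x)+(\alpha-1)d(x,y).
\end{equation}
Hence the closure of $\D$ is $\cD=\{\phi\ge0\}$. It is compact and contains the shortest path from each of its points to $e$. Along a trajectory we write $\D(t)=\D(p(t),e(t))$.

\begin{defn}
A state $(p,e)$ is \emph{regular} if $d(p,e)>l$ and, in the corner case, $0\notin\cD$, that is, $|p|<\alpha|e|+l$.
\end{defn}

For the corner with $l=0$, this is the hypothesis of \cite[Theorem 15]{HLXD}.

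\section{Confinement and capture from a regular state}\label{sec:core}

\subsection{The folding map and the pursuit rule}

Fix a regular state. We define a map $x\mapsto\hat x$ of $\R^2$. In the convex case, and in the corner case with $p=0$, it is the identity. Otherwise, let $\vartheta(x)$ be the polar angle of $x\neq0$ taken in $(\theta_e-\pi,\theta_e+\pi]$; note that $e\ne0$ by regularity. Let $\hat x$ have norm $|x|$ and have as polar angle the point of $[\theta_p-\pi,\theta_p+\pi]$ nearest to $\vartheta(x)$. Put $\hat0=0$. Then
\[
\hat x=x\qquad\text{or}\qquad \hat x=-|x|\,p/|p| .
\]
In words, points hidden from the pursuer are rotated about the vertex onto the edge of the shadow.

The fold does not increase differences of angles. Therefore
\begin{equation}\label{eq:easy}
|\hat x-\hat y|\le|x-y|\qquad\text{if } |\vartheta(x)-\vartheta(y)|\le\pi ,
\end{equation}
and the fold is $1$-Lipschitz on every ray from $e$. If $x\in\cD$, the shortest path from $e$ to $x$ lies in $\cD$ and so avoids the vertex. Hence $|\theta_x-\theta_e|<\pi$ and $\vartheta(x)=\theta_x$. It follows, in all cases, that
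\begin{equation}\label{eq:dist}
d(x,e)=|x-e|,\qquad d(x,p)=|\hat x-p|\qquad(x\in\cD),
\end{equation}
and that the shortest path from $p$ to $x\in\cD$ starts in the direction of $\hat x-p$. In particular, $\cD$ is contained in
\[
\F=\{x\in\R^2:|\hat x-p|\ge\alpha|x-e|+l\}.
\]

Let $u$ be a unit vector. On the ray $x=e+su$, $s\ge0$, the continuous function $|\hat x-p|-\alpha s-l$ is positive at $s=0$ and decreases at rate at least $\alpha-1$. It has a unique zero $r>0$. Define the aim point and the pursuit rule by
\[
c=e+ru,\qquad \gamma^*=\gamma^*(p,e,u)=\frac{\hat c-p}{|\hat c-p|}.
\]

\begin{thm}\label{thm:play}
In the convex case or the corner case, let $p,e:[t_0,T]\to X$ satisfy \eqref{eq:dyn} with measurable controls. Assume that $(p_0,e_0)$ is regular and that $d(p,e)>l$ on $[t_0,T]$. At almost every time at which the state is regular, assume that $v=\gamma^*(p,e,u)$ or, more generally, that
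\begin{equation}\label{eq:good}
(\hat x-p)\cdot v\ge(\hat x-p)\cdot\gamma^*(p,e,u)\qquad\text{for all }x\in\cD .
\end{equation}
Then:

\noindent(a) the state stays regular, and $e(t')\in\D(t')\subseteq\D(t)$ for $t_0\le t\le t'\le T$;

\noindent(b) $\frac{d}{dt}d(p,e)\le1-\alpha$ almost everywhere, and so $T-t_0<(d(p_0,e_0)-l)/(\alpha-1)$.
\end{thm}

\begin{rem}
The rule $\gamma^*$ is the one that generates the strategy $\delta^*$ of \cite{HLXD}, up to one convention. For $\theta_p\le\pi$, their definition amounts to using $(-\infty,\theta_p+\pi]$ in place of $[\theta_p-\pi,\theta_p+\pi]$, and symmetrically for $\theta_p>\pi$. This matters only for angles outside both $[\theta_0,2\pi-\theta_0]$ and $[\theta_p-\pi,\theta_p+\pi]$, and every line of this section holds with either choice. So Theorem \ref{thm:play} gives the confinement and capture statements of \cite{HLXD} for every trajectory of $\delta^*$ in $X$.
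\end{rem}

\subsection{Two inequalities}

\begin{lem}\label{lem:fold}
At a regular state, $|\hat x-\hat y|\le|x-y|$ for all $x,y\in\F$.
\end{lem}

\begin{proof}
There is nothing to prove unless one of the points is moved, say $\hat y=-|y|p/|p|$. Regularity gives $0\notin\F$, and by \eqref{eq:easy} we may assume $|\vartheta(x)-\vartheta(y)|>\pi$. The rays from $0$ through $x,e,y$ then divide the plane into three angles of at most $\pi$. Hence $0$ is in the convex hull of $x,e,y$.

Place an imaginary pursuer at $q=-|p|y/|y|$ and consider
\[
C=\{z\in\R^2:|z-q|\ge\alpha|z-e|+l\}.
\]
This set is convex, because $|z-q|^2-\alpha^2|z-e|^2-2\alpha l|z-e|-l^2$ is concave in $z$. It contains $y$, since $|y-q|=|y|+|p|=|\hat y-p|$. It contains $e$, since $|e-q|\ge|y-q|-|y-e|\ge l$. By regularity it does not contain $0$. Therefore $x\notin C$, and
\[
|x-q|<\alpha|x-e|+l\le|\hat x-p|.
\]
As $|x|=|\hat x|$ and $|q|=|p|$, this says $x\cdot q>\hat x\cdot p$. Multiplying by $-|y|/|p|$ gives $x\cdot y<\hat x\cdot\hat y$. Since the fold preserves norms, $|\hat x-\hat y|<|x-y|$.
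\end{proof}

\begin{lem}\label{lem:key}
At a regular state, let $x=e+sw\in\F$ with $s\ge0$ and $|w|=1$. Then, for every unit vector $u$,
\begin{equation}\label{eq:key}
(\hat x-p)\cdot\gamma^*\ \ge\ (\alpha s+l)\Bigl(1-\frac{1-u\cdot w}{\alpha}\Bigr)\ \ge\ (\alpha s+l)\,u\cdot w .
\end{equation}
\end{lem}

\begin{proof}
Put $R=\alpha r+l=|\hat c-p|$ and $S=\alpha s+l\le|\hat x-p|$. By the law of cosines and Lemma \ref{lem:fold},
\begin{align*}
2R\,(\hat x-p)\cdot\gamma^*&=R^2+|\hat x-p|^2-|\hat x-\hat c|^2\\
&\ge R^2+S^2-|sw-ru|^2\\
&=2RS+(\alpha^2-1)(r-s)^2-2rs(1-u\cdot w).
\end{align*}
Drop the middle term, use $rs\le RS/\alpha$, and divide by $2R$. This proves the first inequality. The second holds because $\alpha>1$ and $u\cdot w\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:play}}

\begin{proof}
A curve whose velocity is nonzero almost everywhere occupies a given point only on a null set of times. In the corner case we may thus ignore the times at which $p=0$.

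(a) Let $\tau$ be the supremum of the $t\le T$ such that the state is regular on $[t_0,t]$. Fix $x\in X$. The Lipschitz function
\[
\Phi(t)=d(x,p(t))^2-\bigl(\alpha d(x,e(t))+l\bigr)^2
\]
is positive exactly when $x\in\D(t)$. At almost every $t<\tau$ with $\Phi(t)>0$, we can write $x=e+sw$ with $s>0$ and $|w|=1$. By \eqref{eq:dist}, \eqref{eq:good} and \eqref{eq:key},
\[
\dot\Phi=2\alpha\bigl[(\alpha s+l)\,u\cdot w-(\hat x-p)\cdot v\bigr]\le0 .
\]
So $\max\{\Phi,0\}$ is nonincreasing on $[t_0,\tau]$. As $x$ is arbitrary, the sets $\D(t)$ decrease on $[t_0,\tau]$. In particular $\cD(\tau)\subseteq\cD(t_0)$, so the state at $\tau$ is regular. Regularity is an open condition, and hence $\tau=T$.

(b) Put $L=d(p,e)$. Let $n=(\hat e-p)/L$ and $w$ be the initial and final unit directions of the shortest path from $p$ to $e$. Then $\dot L=u\cdot w-\alpha\,v\cdot n$ almost everywhere. Prolong this path to $x=e+sw$, $s\ge0$. We have
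\[
\hat x-p=(L+s)n .
\]
Indeed, in the corner case with $|\theta_e-\theta_p|\ge\pi$, we have $w=e/|e|$, $n=-p/|p|$ and $\hat x=(|e|+s)n$. Otherwise $w=n$, and $x$ lies on the ray from $p$ through $e$. The polar angle changes by at most $\pi$ along this ray, so $\hat x=x$.

Choose $s=(L-l)/(\alpha-1)$. Then $L+s=\alpha s+l$, so $x\in\F$. Now \eqref{eq:good} at the point $e$ and \eqref{eq:key} at the point $x$ give
\[
\alpha\,v\cdot n\ge\alpha\,\gamma^*\cdot n\ge\alpha-1+u\cdot w .
\]
This is $\dot L\le1-\alpha$.
\end{proof}

\section{Existence of a PELIDR non-anticipative strategy}

It remains to produce an admissible trajectory to which Theorem \ref{thm:play} applies. The result contains Theorems 7 and 15 of \cite{HLXD}.

\begin{thm}\label{thm:main}
In the convex case or the corner case, let $\alpha>1$ and $l\ge0$, and let $(p_0,e_0)$ be regular. The pursuer has a non-anticipative strategy such that, for every admissible control of the evader,

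\noindent(a) $e(t)\in\D(p_0,e_0)$ for all $t\in[t_0,t_f)$;

\noindent(b) $t_f-t_0\le(d(p_0,e_0)-l)/(\alpha-1)$.

\noindent If $X=\R^2$, the strategy is $v=\gamma^*(p,e,u)$ until capture.
\end{thm}

\subsection{Counter example to the admissibility of $\gamma^*$}

\begin{exmp}\label{ex:wall}
In the corner case, let $a$ be the unit vector along the edge $\theta=\theta_0$, and let $b$ be the unit normal to this edge that points into $X$. Take $\alpha=5/4$, $l=0$, $p_0=a$ and $e_0=5a+b$. This state is regular, and the evader may use $u=-b$ for one unit of time. Initially $c=\hat c=5a-3b$, so $\gamma^*=(4a-3b)/5$. A pursuer following $\gamma^*$ enters the obstacle at once.
\end{exmp}

\subsection{The clipped rule}

We restrict the pursuer to headings that lead to $\cD$. At a regular state, put $L=d(p,e)$ and $n=(\hat e-p)/L$ as before. For $x\in\F$ we have $|\hat x-\hat e|\le|x-e|\le|\hat x-p|$, which gives
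\begin{equation}\label{eq:acute}
(\hat x-p)\cdot n\ge L/2>0 .
\end{equation}
So the signed angle $\psi(x)$ from $n$ to $\hat x-p$ lies in $(-\pi/2,\pi/2)$. Since $\cD$ is compact and connected, $\psi(\cD)$ is an interval $[\psi_-,\psi_+]$. Let $\gamma(p,e,u)$ be the unit vector whose angle from $n$ is the point of $[\psi_-,\psi_+]$ nearest to $\psi(c)$. Then $\gamma=\gamma^*$ whenever $c\in\cD$, which is always so if $X=\R^2$.

\begin{lem}\label{lem:clip}
On the set of regular states, with $p\neq0$ in the corner case:

\noindent(a) $v=\gamma$ satisfies \eqref{eq:good}, and $p+\epsilon\gamma\in X$ for all small $\epsilon>0$;

\noindent(b) $\gamma$ is locally Lipschitz in $(p,e,u)$.
\end{lem}

\begin{proof}
(a) The clipped angle is at least as close as $\psi(c)$ to every point of $[\psi_-,\psi_+]$, and all these angles differ by less than $\pi$. This gives \eqref{eq:good}. Moreover, $\gamma$ is the initial direction of the shortest path from $p$ to some point of $\cD$.

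(b) In the corner case, $\hat x$ is locally Lipschitz in $(p,e,x)$ off the ray $\{-se:s\ge0\}$. This ray misses $\F$, because on it $|\hat x-p|\le|x|+|p|<\alpha|x-e|+l$. By \eqref{eq:acute}, in both cases $n$ and $\psi(x)$ are locally Lipschitz in $(p,e,x)$ for $x$ near the compact set $\cD\cup\{c\}$.

The number $r$ is the zero of a function that decreases in $s$ at rate at least $\alpha-1$ and, near that zero, is locally Lipschitz in $(p,e,u)$. So $r$, $c$ and $\psi(c)$ are locally Lipschitz. Finally, replacing $(p,e)$ by $(p',e')$ changes $\phi$ by at most $\eta=d(p,p')+\alpha d(e,e')$. By \eqref{eq:star}, the two closed dominance regions are within Hausdorff distance $\eta/(\alpha-1)$. Hence $\psi_-$ and $\psi_+$ are locally Lipschitz, and so is $\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Fix the evader's control and consider $\dot p=\alpha\gamma(p,e(t),u(t))$ on the states of Lemma \ref{lem:clip}. This equation has a unique local forward solution in $X$, by the following standard argument. Near the current position of the pursuer, $X$ coincides with a closed convex set. Let $\Pi$ be the nearest point projection onto that set. By Lemma \ref{lem:clip}(b), the equation $\dot p=\alpha\gamma(\Pi p,e,u)$ has a unique local solution. By Lemma \ref{lem:clip}(a),
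\[
\tfrac{d}{dt}|p-\Pi p|^2=2\alpha\,(p-\Pi p)\cdot\gamma(\Pi p,e,u)\le0,
\]
so this solution stays in $X$.

Let $[t_0,t_1)$ be the maximal interval of existence; in the corner case with $p_0=0$, put $t_1=t_0$. By Theorem \ref{thm:play}(b), $t_1$ is finite, and $p$ extends continuously to $t_1$. If $t_1=t_f$, Theorem \ref{thm:play} gives (a) and (b). If not, Theorem \ref{thm:play} applies on $[t_0,t_1]$, so the state at $t_1$ is regular. By maximality, we are then in the corner case and $p(t_1)=0$. In particular, (a) and (b) are proved in the convex case.

Suppose that $p(t_1)=0$ before capture. Every $x\in\cD(t_1)$ has $|\theta_x-\theta_{e(t_1)}|<\pi$, and $x\cdot e(t_1)>0$ by \eqref{eq:acute}. So $\cD(t_1)$ lies in the closed convex sector
\[
K=\{0\}\cup\{x\in X\setminus\{0\}:|\theta_x-\theta_{e(t_1)}|\le\pi/2\}.
\]
On $K$ the distance $d$ is Euclidean, so $\D(t_1)$ is also the dominance region of the game in $K$. From $t_1$ on, let the pursuer use the rule $\gamma$ of that game. If the evader first left the relatively open set $\D(t_1)$ at a time $t_2$ before capture, its path on $[t_1,t_2]$ would lie in $K$. The convex case would give $e(t_2)\in\D(t_1)$, a contradiction. Thus the evader stays in $\D(t_1)\subseteq\D(t_0)$. The distance between the players decreases at rate at least $\alpha-1$ both before and after $t_1$. This proves (a) and (b).

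Before capture, the pursuer's control is continuous wherever $u$ is, except possibly at $t_1$. After capture, let the pursuer run back and forth on a segment in $X$ that depends only on $p(t_f)$. The resulting control is admissible. By uniqueness of solutions, its values on $[t_0,t]$ are determined almost everywhere by those of $u$ on $[t_0,t]$. So the strategy is non-anticipative.
\end{proof}

\section{Application}

Let $G\subseteq X$ be any target set, and assume the hypotheses of Theorem \ref{thm:main}. Then the pursuer has a non-anticipative strategy that keeps the evader out of $G$ on $[t_0,t_f)$ if and only if
\[
\D(p_0,e_0)\cap G=\emptyset .
\]
Sufficiency is Theorem \ref{thm:main}. For necessity, let the evader follow the shortest path to a point of $\D(p_0,e_0)\cap G$. By \eqref{eq:star}, this path lies in $\D(p_0,e_0)$. Whatever the pursuer does, along this path
\[
d(e(t),p(t))\ge d(e(t),p_0)-\alpha d(e(t),e_0)>l,
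\]
so the evader arrives before capture. For $X=\R^2$ this criterion is in \cite[Section 6]{HLXD}.

\section{Conclusion}

For a convex planar region, and for a single corner whose vertex is outside the closed initial dominance region, confinement and capture both follow from inequality \eqref{eq:key}. The obstacle enters its proof only through the folding lemma. Clipping the heading preserves the inequality where it is needed and keeps the pursuer in the playing region. The argument also allows a positive capture radius at the corner, measured by the shortest path distance. The fold uses rotations about one vertex, and we make no claim about obstacles with several vertices.

\begin{thebibliography}{9}

\bibitem{Isaacs}
R.~Isaacs. \emph{Differential Games}. Wiley, 1965.

\bibitem{AS}
A.~A. Azamov and B.~T. Samatov. The $\Pi$-strategy: analogies and applications. \emph{Contributions to Game Theory and Management}, 4:33--46, 2011.

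\bibitem{DP}
Yu.~G. Dutkevich and L.~A. Petrosyan. Games with a ``life-line''. The case of $l$-capture. \emph{SIAM Journal on Control}, 10:40--47, 1972.

\bibitem{Dorothy}
M.~Dorothy, D.~Maity, D.~Shishika and A.~Von Moll. One Apollonius circle is enough for many pursuit-evasion games. \emph{Automatica}, 2024. arXiv:2111.09205.

\bibitem{Oyler}
D.~W. Oyler, P.~T. Kabamba and A.~R. Girard. Pursuit-evasion games in the presence of obstacles. \emph{Automatica}, 65:1--11, 2016.

\bibitem{Yan}
R.~Yan, S.~Mi, X.~Duan, J.~Chen and X.~Ji. Pursuit winning strategies for reach-avoid games with polygonal obstacles. \emph{IEEE Transactions on Automatic Control}, 70:814--829, 2025.

\bibitem{HLXD}
W.~Huang, L.~Liang, N.~Xu and F.~Deng. Dominance regions of pursuit-evasion games in non-anticipative information patterns. arXiv:2502.02932, 2025.

\bibitem{ZJ}
T.~Zhao and Z.~Ji. Helly numbers of reach-avoid games. arXiv:2612.25999, 2026.

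\bibitem{BH}
M.~R. Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\end{thebibliography}

\end{document}
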